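# A Short Proof of the Relationship between *n*-step MIR and Partition Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kianfar [Discrete Applied Mathematics 160 (2012) 1567–1582] compared the partition inequalities of Pochet and Wolsey for the integer knapsack set with the *n*-step mixed integer rounding (MIR) inequalities. He showed that, under the Pochet–Wolsey validity conditions, a partition inequality is a multiple of an *n*-step MIR inequality of a relaxed knapsack constraint, or of that constraint itself. It is therefore dominated by the corresponding inequality for the unrelaxed constraint. We give a short, self-contained proof under the same assumptions. The proof writes the *n*-step MIR function as the last of a sequence of truncated functions, each extending its predecessor, so that the coefficients in each block can be read from a single step. The recursion also gives short proofs of Kianfar's facet theorems for two single-node flow sets, under his hypotheses. For the pure integer knapsack set, we show that his facet statement needs an additional hypothesis, and we supply a sufficient one.

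*Key words:* mixed integer rounding, partition inequality, integer knapsack set, single-node flow set, facet

## 1. Introduction

Let $b>0$, $0<C_1\le\dots\le C_N$ and $J=\{1,\dots,N\}$, and write $Cx=\sum_{j\in J}C_jx_j$. We consider the integer knapsack set

$$X=\{x\in\mathbb Z_+^N: Cx\ge b\}$$

and the two single-node flow sets

$$Y=\{(x,y)\in\mathbb Z_+^N\times\mathbb R_+: y\le Cx,\ y\le b\},$$

$$Z=\Big\{(x,y)\in\mathbb Z_+^N\times\mathbb R_+^N: \sum\nolimits_{j\in J}y_j\le b,\ y_j\le C_jx_j\text{ for }j\in J\Big\}.$$

When each $C_j$ divides the next, we write $X_d$, $Y_d$ and $Z_d$.

Pochet and Wolsey [7] found the partition inequalities for $X_d$, $Y_d$ and $Z_d$, and gave conditions under which they remain valid for $X$. Wolsey and Yaman [8] later used such inequalities to describe continuous knapsack sets with divisible capacities. The $n$-step MIR inequalities are due to Kianfar and Fathi [5], who extended the two-step construction of Dash and Günlük [2]. Atamtürk and Kianfar [1] gave conditions under which they define facets of the mixed-integer knapsack set.

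Kianfar [4] connected the two families. His main result, Theorem 7 of [4] with its Corollary 8, states that under the Pochet–Wolsey conditions a partition inequality arises by rounding up certain knapsack coefficients and then applying an $n$-step MIR function. Omitting the rounding gives an inequality that is at least as strong. The only earlier proof we know is the one in [4]. It evaluates the closed formula for the function in five situations, uses four further lemmas to treat the blocks according to their position, and handles $n=0$ separately.

We instead build one function $g_t$ for each block $t$, directly from the numbers that define the partition inequality. The function $g_t$ is truncated so that all later functions agree with it on the coefficients of block $t$. The last function is the $n$-step MIR function on the relevant interval. One calculation then covers every block and every value of $n$, and no earlier result on either family is needed.

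Nesting one rounding function inside another is an established idea. It underlies [2, 5] and the sequential merge of Dey and Richard [3], and our recursion is a reorganization of the formula used in [1, 4, 5]. Our contribution is to use the truncation, and the resulting extension property, to make the comparison. In the facet proofs, the tight points are those of [1] as listed in [4], and the argument for $Z$ uses the standard indirect method [6].

Section 2 fixes notation. The whole proof of the main theorem is in Sections 3.1 and 3.2. Section 3.3 treats facets for $X$ and corrects Theorem 10 of [4]. Sections 4 and 5 treat $Y$ and $Z$, and Section 6 concludes.

## 2. Brief review

Throughout, $a_j=\min\{C_j,b\}$ and $u\bmod c=u-c\lfloor u/c\rfloor$. Empty sums are $0$ and empty products are $1$.

### 2.1. Partition inequalities

Split $J$ into consecutive blocks $B_1,\dots,B_p$. Let $i_t$ be the first index of $B_t$, put $c_t=C_{i_t}$, and assume $c_p\le b$. Define

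$$\beta_p=b,\qquad \kappa_t=\lceil\beta_t/c_t\rceil,\qquad \beta_{t-1}=\beta_t-(\kappa_t-1)c_t\qquad(t=p,\dots,1).\tag{1}$$

Thus $0<\beta_{t-1}\le c_t$ and $\beta_t\le\kappa_tc_t$. With $m_j=\lceil C_j/c_t\rceil$ for $j\in B_t$, the *partition inequality* is

$$L(x):=\sum_{t=1}^p\kappa_1\cdots\kappa_{t-1}\sum_{j\in B_t}\min\{m_j,\kappa_t\}\,x_j\ \ge\ \kappa_1\cdots\kappa_p.\tag{2}$$

The validity conditions of [7] are

$$\kappa_tc_t\le c_{t+1}\qquad(t=1,\dots,p-1).\tag{3}$$

They hold automatically for divisible coefficients, because $\beta_t\le c_{t+1}$. We set $c_{p+1}=\kappa_pc_p$, so that (3) also holds for $t=p$.

### 2.2. *n*-step MIR inequalities

Given positive numbers $\alpha_1,\alpha_2,\dots$, put $u^{(0)}=u$ and $u^{(k)}=u^{(k-1)}\bmod\alpha_k$. Suppose that

$$b^{(n)}>0\qquad\text{and}\qquad\alpha_k\lceil b^{(k-1)}/\alpha_k\rceil\le\alpha_{k-1}\quad(k=2,\dots,n),\tag{4}$$

and let $W_k=b^{(n)}\prod_{l=k+1}^n\lceil b^{(l-1)}/\alpha_l\rceil$. The *stopping index* of $u$ is the least $k\in\{1,\dots,n\}$ with $u^{(k)}\ge b^{(k)}$, if there is one. The *$n$-step MIR function* is

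$$\mu(u)=\begin{cases}\displaystyle\sum_{l=1}^{k-1}W_l\Big\lfloor\frac{u^{(l-1)}}{\alpha_l}\Big\rfloor+W_k\Big\lceil\frac{u^{(k-1)}}{\alpha_k}\Big\rceil&\text{if $u$ has stopping index $k$},\\[3mm]\displaystyle\sum_{l=1}^{n}W_l\Big\lfloor\frac{u^{(l-1)}}{\alpha_l}\Big\rfloor+u^{(n)}&\text{if $u$ has none.}\end{cases}\tag{5}$$

This is $\mu^n_{\alpha,b}$ in [4], where the two cases are written $u\in\mathcal I^n_{k-1}$ and $u\in\mathcal I^n_n$. We allow $n=0$, in which case $\mu(u)=u$. The *$n$-step MIR inequality* for $X$ is

$$\sum\nolimits_{j\in J}\mu(a_j)x_j\ge\mu(b).\tag{6}$$

As in [4], the function *associated with* $c_1,\dots,c_p$ is obtained by taking $\alpha_k=c_{p+1-k}$ and letting $n$ be the largest $k\in\{0,\dots,p\}$ with $b^{(k)}>0$. This value is called $n'$ in [4]. None of the first $n$ divisions is exact, so induction on $k$ in (1) gives

$$b^{(k)}=\beta_{p-k}\quad(0\le k\le n),\qquad\lceil b^{(k-1)}/\alpha_k\rceil=\kappa_{p+1-k}\quad(1\le k\le n).\tag{7}$$

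Hence (3) implies (4), and the two are equivalent when $n=p$.

## 3. *n*-step MIR and partition inequalities for *X*

In this section we assume (3), and $\mu$ is the function associated with $c_1,\dots,c_p$.

### 3.1. Preliminary lemmas

Put $w_t=\beta_0\kappa_1\cdots\kappa_t$ for $0\le t\le p$. For $u\ge0$, define $g_0(u)=\min\{w_0,u\}$ and

$$g_t(u)=\min\big\{w_t,\ w_{t-1}\lfloor u/c_t\rfloor+g_{t-1}(u\bmod c_t)\big\}\qquad(t=1,\dots,p).\tag{8}$$

**Lemma 1.** *Each $g_t$ is nondecreasing and vanishes at $0$. Moreover:*

(i) *$g_t(mc_t)=w_{t-1}\min\{m,\kappa_t\}$ for $m\in\mathbb Z_+$ and $t\ge1$;*

(ii) *$g_t(u)=w_t$ for $u\ge\beta_t$;*

(iii) *$g_p(u)=g_t(u)$ for $0\le u\le c_{t+1}$.*

*Proof.* The first assertion follows by induction, since $0\le g_{t-1}\le w_{t-1}$. Part (i) is then immediate from (8).

For (ii), it suffices to take $u=\beta_t$, and the case $t=0$ is clear. For $t\ge1$, write $\beta_t=(\kappa_t-1)c_t+\beta_{t-1}$. If $\beta_{t-1}=c_t$, use (i). Otherwise (8) and induction give the value $(\kappa_t-1)w_{t-1}+w_{t-1}=w_t$.

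For (iii), let $t<p$. By (8), $g_{t+1}=g_t$ on $[0,c_{t+1})$. At $c_{t+1}\ge\beta_t$ both functions equal $w_t$, by (i) and (ii). Since $c_{t+1}\le\dots\le c_p$, we can iterate. □

**Lemma 2.** *We have $\mu=g_p$ on $[0,c_{p+1}]$. Also, $\beta_0=b^{(p)}$ if $n=p$, and $\beta_0=c_1$ if $n<p$.*

*Proof.* Let $q=p-n$. We first show that the lowest $q$ steps of (8) perform no rounding:

$$w_t=\beta_t\quad\text{and}\quad g_t(u)=\min\{\beta_t,u\}\qquad(0\le t\le q).\tag{9}$$

For $t=0$ this is the definition. If $q\ge1$, then $b^{(n+1)}=0$ means that $\beta_q=\kappa_qc_q$. An equality $\beta_t=\kappa_tc_t$ gives $\beta_{t-1}=c_t$, and for $t\ge2$ it passes to $t-1$, because

$$c_t=\beta_{t-1}\le\kappa_{t-1}c_{t-1}\le c_t.$$

So $\beta_t=\kappa_tc_t$ and $\beta_{t-1}=c_t$ for $1\le t\le q$. Now (9) follows by induction: $w_t=\kappa_tc_t=\beta_t$, and the second argument of the minimum in (8) is $c_t\lfloor u/c_t\rfloor+(u\bmod c_t)=u$. We have also found $\beta_0=c_1$ when $n<p$. When $n=p$, (7) gives $\beta_0=b^{(p)}$.

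By (7) and (9), $W_k=w_{p-k}$ for $1\le k\le n$. On $[0,\kappa_tc_t]$, which contains $[0,\beta_t]$, the minimum in (8) equals its second argument. Let $u\in[0,c_{p+1}]$, and let $k$ be its stopping index, or $k=n$ if it has none. Since $u^{(l)}<\beta_{p-l}$ for $1\le l<k$, applying (8) $k$ times gives

$$g_p(u)=\sum_{l=1}^kW_l\lfloor u^{(l-1)}/\alpha_l\rfloor+g_{p-k}(u^{(k)}).$$

If $k$ is the stopping index, the last term is $W_k$ by Lemma 1(ii). As $u^{(k)}>0$, this turns the last floor into a ceiling. If there is no stopping index, then $u^{(n)}\le\beta_q$ (for $n=0$, because $c_{p+1}=\beta_p$), and the last term is $u^{(n)}$ by (9). In both cases we obtain (5). □

### 3.2. The comparison theorem

For $j\in B_t$, put

$$\bar a_j=\begin{cases}m_jc_t&\text{if }C_j\le b\text{ and }m_j\le\kappa_t,\\ a_j&\text{otherwise.}\end{cases}$$

Then $\bar a_j\ge a_j$, and $\sum_j\bar a_jx_j\ge b$ is the relaxed constraint numbered (22) in [4].

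**Theorem 3** (Theorem 7 and Corollary 8 of [4]). *Assume (3), and let $\mu$ be the associated $n$-step MIR function. Put $\gamma=b^{(p)}$ if $n=p$, and $\gamma=c_1$ if $n<p$. Then*

$$\sum\nolimits_{j\in J}\mu(\bar a_j)x_j\ge\mu(b)\tag{10}$$

*is $\gamma$ times the partition inequality (2). For $n=0$, (10) is the relaxed constraint itself.*

*Inequality (6) dominates (2), and does so strictly unless $\mu(a_j)=\mu(\bar a_j)$ for all $j$. For $X_d$ the two inequalities are equivalent.*

*Proof.* By Lemma 2, $\gamma=\beta_0$. By Lemmas 2 and 1(ii), $\mu(b)=w_p=\gamma\kappa_1\cdots\kappa_p$.

Let $j\in B_t$. In the first case of the definition, $\bar a_j=m_jc_t\le\kappa_tc_t\le c_{t+1}$. In the second case, $m_j\ge\kappa_t$ and $\beta_t\le\bar a_j\le c_{t+1}$. Indeed, if $C_j>b$, then $t=p$ and $\bar a_j=b$. If $C_j\le b$ and $m_j>\kappa_t$, then $t<p$ and $\kappa_tc_t<C_j\le c_{t+1}$. In either case, Lemma 2 and Lemma 1(iii), followed by Lemma 1(i) or (ii), give

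$$\mu(\bar a_j)=g_p(\bar a_j)=g_t(\bar a_j)=w_{t-1}\min\{m_j,\kappa_t\}.$$

This is $\gamma$ times the coefficient of $x_j$ in (2).

Since $g_p$ is nondecreasing, $\mu(a_j)\le\mu(\bar a_j)$ for all $j$, which gives the statement on domination. For $X_d$ we have $\bar a_j=a_j$ for all $j$. □

**Example 1.** Take the data of Example 1 in [4], with $b=56$ and coefficient blocks $\{3\}$, $\{6,7,13,17\}$, $\{20,25,48\}$. Then $(\kappa_1,\kappa_2,\kappa_3)=(2,3,3)$ and $(w_0,\dots,w_3)=(1,2,6,18)$. The recursion gives the following values.

| $a_j$ | 3 | 6 | 7 | 13 | 17 | 20 | 25 | 48 |
|---|---|---|---|---|---|---|---|---|
| $\bar a_j$ | 3 | 6 | 12 | 18 | 18 | 20 | 40 | 60 |
| $g_3(\bar a_j)$ | 1 | 2 | 4 | 6 | 6 | 6 | 12 | 18 |
| $g_3(a_j)$ | 1 | 2 | 3 | 5 | 6 | 6 | 8 | 15 |

The last two rows are the coefficients of (2) and (6), respectively. Both right-hand sides are $18$. □

### 3.3. Validity and facets for conv(*X*)

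Lemmas 1 and 2 depend only on $b$ and $c_1,\dots,c_p$. They therefore apply to any *chain*, by which we mean a sequence of distinct indices $i_1,\dots,i_p$ whose coefficients $c_t=C_{i_t}$ satisfy (3) and $c_p\le b$. We call a chain *proper* if $n=p$. In that case $\beta_{t-1}<c_t$ for all $t$, by (7).

The facet theorems of [4] use $n\ge1$ of the coefficients as parameters, subject to (4) and $\alpha_1\le b$. Any such choice, read backwards, is a proper chain of length $n$ with the same function $\mu$. So it suffices to consider chains.

Fix a chain. By Lemmas 1(ii) and 2, $\mu(a_j)=g_p(C_j)$ and $\mu(b)=w_p$. For $x\in\mathbb Z_+^N$, put

$$G(x)=\sum\nolimits_{j\in J}g_p(C_j)x_j,\qquad s(x)=\max\{0,\,b-Cx\}.$$

The next lemma is the case of the validity theorem of [5] that we need.

**Lemma 4.** *$G(x)+s(x)\ge w_p$ for all $x\in\mathbb Z_+^N$.*

*Proof.* Write $g_t=\min\{w_t,f_t\}$, where $f_0(u)=u$ and $f_t$ is the second argument in (8). Each $f_t$ is nonnegative and nondecreasing, and $f_t(u+c_t)=f_t(u)+w_{t-1}$ for $t\ge1$. By (3), or by $c_1\ge w_0$ when $t=0$,

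$$f_t(u+c_{t+1})\ge f_t(u)+w_t.\tag{11}$$

We show by induction that $f_t$, and hence $g_t$, is subadditive. This is clear for $t=0$. For $f_{t+1}$ it suffices to consider $u,v\in[0,c)$, where $c=c_{t+1}$. If $u+v<c$, use the subadditivity of $g_t$. Otherwise we need

$$g_t(u)+g_t(v)\ge w_t+g_t(u+v-c).$$

If a term on the left equals $w_t$, this follows from monotonicity. If neither does, the left side is $f_t(u)+f_t(v)\ge f_t(u+v)$, and (11) applies.

Finally, (3) gives $w_{t-1}\le c_t$ by induction, and then (8) gives $g_t(u)\le u$. Hence $w_p=g_p(Cx+s(x))\le G(x)+s(x)$. □

Call $x\in\mathbb Z_+^N$ *tight* if equality holds in Lemma 4. The following construction is that of [1], written in terms of the recursion.

**Lemma 5.** *There are tight vectors $x^0,x^1,\dots,x^N$ such that the points $(x^j,s(x^j))$ are linearly independent.*

*Proof.* Let $e_j$ be the $j$th unit vector, and put $z^h=\sum_{t>h}(\kappa_t-1)e_{i_t}$ for $0\le h\le p$. Since $g_p(c_t)=w_{t-1}$ by Lemma 1, telescoping gives $Cz^h=b-\beta_h$ and $G(z^h)=w_p-w_h$. Therefore $x^0=z^0$ is tight, with $s(x^0)=\beta_0$. The vectors $x^{i_t}=z^{t-1}+e_{i_t}$ are also tight, since

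$$Cx^{i_t}=b+c_t-\beta_{t-1}\ge b,\qquad G(x^{i_t})=w_p.\tag{12}$$

For $j$ outside the chain, put $u_p=C_j$, $d_t=\lfloor u_t/c_t\rfloor$ and $u_{t-1}=u_t\bmod c_t$. Let $h$ be the largest $t\in\{0,\dots,p\}$ with $u_t\ge\beta_t$, or $h=0$ if there is none. For $t>h$ we have $d_t\le\kappa_t-1$, and so $g_t(u_t)=w_{t-1}d_t+g_{t-1}(u_{t-1})$. Thus $x^j=e_j+z^h-\sum_{t>h}d_te_{i_t}$ is nonnegative, and

$$Cx^j=b+u_h-\beta_h,\qquad G(x^j)=w_p+g_h(u_h)-w_h.\tag{13}$$

If $u_h\ge\beta_h$, then $x^j$ is tight by Lemma 1(ii). Otherwise $h=0$, $g_0(u_0)=u_0$ and $s(x^j)=w_0-u_0$, so $x^j$ is again tight.

List the points in the order $i_p,\dots,i_1,0$, followed by the remaining $j$. Each has a nonzero coordinate ($x_{i_t}$, $s$ or $x_j$, respectively) that vanishes at all earlier points. □

**Theorem 6.** *For any chain, (6) is valid for $X$. It defines a facet of $\operatorname{conv}(X)$ if every $\mu(a_j)$ is an integer multiple of $\beta_0$. A partition inequality satisfying (3) defines a facet if and only if $\mu(a_j)=\mu(\bar a_j)$ for all $j$.*

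*Proof.* Validity follows from Lemma 4. Under the divisibility hypothesis, $s(x^j)=w_p-G(x^j)=k_j\beta_0$ with $k_j\in\mathbb Z_+$, and $k_j=0$ for $j$ in the chain. Since $c_1\ge\beta_0=g_p(c_1)$, the $N$ points $x^j+k_je_{i_1}$, $j\in J$, lie in $X$ and satisfy (6) with equality. They are linearly independent by the same ordering as before. As $X$ is full-dimensional, (6) defines a facet.

If $\mu(a_j)=\mu(\bar a_j)$ for all $j$, then (6) is $\beta_0$ times (2) by Theorem 3, so the divisibility hypothesis holds. If $\mu(a_j)<\mu(\bar a_j)$ for some $j$, then the face defined by (2) also lies in the different hyperplane $x_j=0$, so it is not a facet. □

The last assertion contains Corollaries 11 and 12 of [4].

**Remark 1.** Theorem 10 of [4] asserts the facet property of (6) for $n\ge1$ under (4) alone, and in that form it is false. For the constraint $20x_1+25x_2\ge56$, with $n=1$ and $\alpha_1=20$, inequality (6) is $16x_1+21x_2\ge48$. Every point of $X$ has $x_1+x_2\ge3$, so equality holds only at $(3,0)$. The proof in [4] applies a theorem about a set with a continuous variable, which $X$ lacks. This does not affect Theorem 3 or the results for $Y$ and $Z$.

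## 4. *n*-step MIR for *Y*

On $Y$ we have $b-y\ge s(x)$. By Lemma 4, every chain therefore gives the valid inequality

$$\sum\nolimits_{j\in J}\mu(a_j)x_j+b-y\ge\mu(b).\tag{14}$$

### 4.1. The divisible case

Consider a partition of a final segment $\{i_1,\dots,N\}$ of $J$, with $c_p\le b$ and $\tau=b\bmod c_1>0$. In the form given in [4], its partition inequality for $Y_d$ is

$$\sum\nolimits_{j<i_1}C_jx_j+\tau L(x)+b-y\ge\tau\kappa_1\cdots\kappa_p.\tag{15}$$

**Corollary 7** (Theorem 13 of [4]). *For $Y_d$ and such a partition, (14) is obtained from (15) by replacing $C_j$ with $\min\{C_j,\tau\}$ for $j<i_1$. Thus the two coincide if all these $C_j$ are at most $\tau$, and otherwise (14) strictly dominates (15).*

*Proof.* Since $c_1$ divides $b-\beta_0$ and $0<\beta_0\le c_1$, we have $\beta_0=\tau$. Theorem 3, applied to the segment, gives the right-hand side and the coefficients with $j\ge i_1$. For $j<i_1$, Lemma 1(iii) gives $g_p(C_j)=g_0(C_j)=\min\{C_j,\tau\}$. □

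### 4.2. Facets for conv(*Y*)

**Theorem 8** (cf. Theorem 16 of [4]). *For any chain, (14) defines a facet of $\operatorname{conv}(Y)$.*

*Proof.* The set $Y$ is full-dimensional. By Lemma 5, the $N+1$ points $(x^j,b-s(x^j))$ of $Y$ are affinely independent and satisfy (14) with equality. □

## 5. *n*-step MIR for *Z*

Fix $S\subseteq J$ and a chain in $S$, and apply Section 3 with $S$ in place of $J$. On $Z$ we have $b-\sum_{j\in S}y_j\ge s(x)$, so Lemma 4 gives the valid inequality

$$\sum\nolimits_{j\in S}\mu(a_j)x_j+b-\sum\nolimits_{j\in S}y_j\ge\mu(b).\tag{16}$$

### 5.1. The divisible case

For a partition of $S$ with $c_p\le b$, put $\tau=b-(\lceil b/c_1\rceil-1)c_1$. The partition inequality for $Z_d$ is

$$\tau L(x)+b-\sum\nolimits_{j\in S}y_j\ge\tau\kappa_1\cdots\kappa_p.\tag{17}$$

**Corollary 9** (Theorem 17 of [4]). *For $Z_d$ and such a partition, (16) and (17) coincide.*

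*Proof.* Divisibility gives $\tau=\beta_0$ as in Corollary 7, and Theorem 3 applies. □

### 5.2. Facets for conv(*Z*)

**Theorem 10** (Theorem 18 of [4]). *Suppose that the chain is proper. Suppose also that, for each $j\in S$ outside the chain, $a_j$ has a stopping index $k$ and $a_j^{(k)}\ne b^{(k)}$. Then (16) defines a facet of $\operatorname{conv}(Z)$.*

*Proof.* For $j\in S$ outside the chain, the hypothesis excludes $a_j=b$. Hence $C_j<b$, and in (13) we have $h=p-k$ and $u_h>\beta_h$. Together with (12) and properness, this shows that $Cx^j>b$ for every $j\in S$.

Lift each tight vector $x$ to $Z$ as follows. Set all coordinates outside $S$ to zero, and put $y_j=\theta C_jx_j$ for $j\in S$, where $\theta=b/Cx$ if $Cx>b$ and $\theta=1$ otherwise. The total flow is $b-s(x)$, so the lift lies on the face defined by (16). Let $\lambda x+\pi y=\rho$ be any equation that holds on this face.

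The lift of $x^0$ has total flow less than $b$. For $j\notin S$, we can therefore set $x_j=1$ and then increase $y_j$ slightly without leaving the face. Thus $\lambda_j=\pi_j=0$.

For $j\in S$, the lift of $x^j$ has $0<\theta<1$. A small amount of flow can be moved between any two indices in the support of $x^j$ without leaving the face, so $\pi$ is constant on that support. The support of $x^{i_t}$ contains both $i_t$ and $i_p$, because $c_p\le b$ and $b^{(1)}>0$ give $\kappa_p\ge2$. For $j$ outside the chain, the support of $x^j$ contains $j$ and some chain index, because $C_j<b<Cx^j$. Hence $\pi$ is constant on $S$.

The equation now involves only $(x_j)_{j\in S}$ and $s=b-\sum_{j\in S}y_j$. It holds at the $|S|+1$ affinely independent points of Lemma 5, so it is a multiple of $G(x)+s=w_p$. Since $Z$ is full-dimensional, (16) defines a facet. □

## 6. Conclusion

Under the Pochet–Wolsey conditions, the associated $n$-step MIR function agrees with $g_t$ on $[0,c_{t+1}]$. The values of $g_t$ at multiples of $c_t$ are, up to a common factor, the partition coefficients of block $t$. These two facts give Kianfar's comparison theorem with no added assumption. The same recursion yields validity and, under the hypotheses of [4], the facet theorems for $Y$ and $Z$. For $X$ the facet property can fail, but it holds whenever all coefficients of the inequality are integer multiples of $\beta_0$.
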